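# Meta-Reinforcement Learning with Hidden Task Changes: Changing Rewards Are Learnable, Changing Dynamics Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based meta-reinforcement learning (RL) methods are often applied to environments whose hidden task changes during an episode. If the task never changes within an episode, a constant number of tasks can be learned from polynomially many episodes, whether they differ in rewards or in dynamics. We show that task changes separate these two cases.

Suppose that the task is redrawn from a prior over $M$ tasks at unobserved, memoryless times. If the tasks differ in rewards, we learn a model that evaluates every policy to within $\epsilon$ from $(SA)^{2M-1}\mathrm{poly}(H)^M/\epsilon^2$ episodes, up to logarithms. Here $S$ and $A$ count observations and actions, and $H$ is the horizon. The bound holds for any number of changes and needs no identifiability assumption. If the tasks differ in dynamics, three tasks already require more than quasi-polynomially many episodes, even when the probability that an episode contains any change tends to zero.

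## 1. Introduction

Meta-RL reduces the cost of multi-task RL by learning what the tasks have in common. An agent then uses its recent experience to infer which task it faces. In many applications this inference never ends: a goal moves or a joint fails, and the agent is not told when.

**Model-based meta-RL** methods address such problems by learning a history-conditioned model and planning in it (Nagabandi et al., 2019). Hiraoka et al. (2021) formulated this setting as a partially observable Markov decision process (POMDP) and asked for a performance guarantee. They bounded the gap between the true return and the model return by a model error and a policy divergence. Their analysis leaves open whether a reasonable amount of data can make the gap small.

**Sample-complexity guarantees** answer this question when the task is fixed during each episode. For a constant number of tasks, polynomially many episodes suffice both for tasks that differ in rewards (Kwon et al., 2023) and for tasks that differ in dynamics (Kwon et al., 2024). Treating each sequence of tasks as a single task does not extend these results usefully, since there are $M^H$ sequences.

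The benchmarks of Hiraoka et al. suggest which changes to study. In five of the six, the task is drawn afresh from time to time, independently of the agent. Three of these redraw the rewarded direction of motion, and two redraw the body or its physical parameters. In this paper, we show that the finite analogues of these two groups have very different worst-case complexity. We formulate the setting in Section 4, state the results in Section 5, and give the learning method in Section 6.

Our contributions are of two kinds.

**Upper bounds.** (1) For redrawn reward tasks, correlations among at most $2M-1$ rewards determine the behavior of every policy, however often the task changes (Theorem 2). (2) This gives a performance guarantee with no policy-divergence term. Its sample size has the same dependence on $S$, $A$ and $\epsilon$ as the bound of Kwon et al. (2023) for unchanging tasks (Theorem 1).

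**Lower bounds.** (3) For redrawn dynamics tasks, no method has such a guarantee, even with three equally likely tasks and very rare changes (Theorem 3). (4) For reward tasks, the independence of successive draws cannot be dropped. With $K$ arbitrary changes and a fixed number $M\ge4$ of tasks, the exponent of the sample complexity is $\Theta(K)$ (Theorem 1 and Proposition 1).

## 2. Related work

MDPs with a switching hidden task go back to Choi et al. (2000). Independent redraws are the product partition model of change-point analysis (Barry and Hartigan, 1992), which Harrison et al. (2020) use for meta-learning without task boundaries. Existing guarantees for switching environments and POMDPs assume that observations reveal the hidden state statistically (Zhou et al., 2021; Liu et al., 2022; Golowich et al., 2022), or that the distant past is quickly forgotten (Jordan and Kamgarpour, 2026). We assume neither.

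The closest results are those for unchanging tasks. Kwon et al. (2023) match reward correlations of order $2M-1$, using an elimination argument of Chen and Moitra (2019). Our Lemma 1 is that argument with a restart added, and our method follows their outline. Restarts alone give an order that grows with the number of changes. The new step is to remove this growth.

Our main lower bound balances one task against another so that mistakes are invisible, as Kwon et al. (2021) do. Their construction needs a new task for each step of the lock. We use three tasks in total, together with a lock modeled on the sum-check protocol (Lund et al., 1992; see Fortnow and Lund, 1993, for verifiers with small memory).

## 3. Preliminaries

### 3.1 Meta-reinforcement learning

An episode has $H$ steps. There are $S$ observations, $A$ actions, $M\ge2$ tasks, and $R\ge2$ possible reward values in $[0,1]$. The first observation $o_1$ is fixed. At step $t$, the hidden task is $\tau_t$ and the agent chooses an action $a_t$. It then receives, independently,

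$$r_t\sim q_{t,\tau_t}(\cdot\mid o_t,a_t),\qquad o_{t+1}\sim p_{t,\tau_t}(\cdot\mid o_t,a_t).$$

A policy $\pi$ may be randomized and may use the whole history $h_t$ of observations, actions and rewards. Its return is $V^\pi=\mathbb E^\pi\sum_t r_t$. It is *$\epsilon$-optimal* if $V^\pi\ge\max_{\pi'}V^{\pi'}-\epsilon$, and *reward-blind* if it ignores the rewards. The learner runs independent episodes and never sees the tasks or the times at which they change.

### 3.2 Performance guarantees

Let $\widehat V^\pi$ be the return in a learned model. Following Janner et al. (2019), Hiraoka et al. (2021) prove discounted bounds of the form

$$V^\pi\ge\widehat V^\pi-C(\epsilon_m,\epsilon_\pi).$$

Here $\epsilon_m$ is the model error under the data-collection policy, and $\epsilon_\pi$ is the distance from that policy to $\pi$. We ask how many episodes are needed to make the discrepancy at most $\epsilon$ for all policies at once.

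## 4. Formulating meta-RL with task changes

We assume that the task sequence $\tau_{1:H}$ is drawn independently of the agent. Some restriction of this kind is needed. If every action outside a secret sequence triggered a redraw, two tasks would already give a combination lock of the type in Krishnamurthy et al. (2016).

**Definition 1 (Task types).** The tasks are *reward tasks* if $p_{t,\tau}$ does not depend on $\tau$. They are *dynamics tasks* if $q_{t,\tau}$ does not depend on $\tau$.

**Definition 2 (Redraw process).** A random set $\xi\subseteq\{2,\dots,H\}$ of redraw times cuts $[1,H]$ into *segments*, with a new segment starting at each $t\in\xi$. Given $\xi$, each segment receives an independent task from a prior $\mu$. The process is *memoryless* if the events $\{t\in\xi\}$ are independent, with probabilities $\rho_t$.

A *task model* $\theta$ consists of the law of $\tau_{1:H}$ and the reward distributions $q$. We consider three classes of task models, each with an *order* $k$. In all three, $p$ and $q$ are unknown and arbitrary.

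| Class | Task process | Order $k$ |
|---|---|---|
| (a) | Memoryless redraws, with unknown $\mu$ and unknown rates $\rho_t$ | $2M-1$ |
| (b) | Redraws with unknown $\mu$ and an arbitrary known law of $\xi$ | $2M-1$ |
| (c) | Any unknown law on sequences with at most $K$ changes | $2M(K+1)-1$ |

Class (b) includes roughly periodic redraws with a random phase. Only the law of $\xi$ is known there, and its realization stays hidden.

## 5. Performance guarantees

### 5.1 Performance guarantee for reward tasks

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. Consider reward tasks whose task model belongs to a given class (a), (b) or (c), of order $k$. With probability at least $1-\delta$, Algorithm 1 uses*

$$\widetilde O\!\left(\frac{(SA)^k\,(8RH)^{4k+6}}{\epsilon^2}\right)$$

*episodes and returns a model with $|V^\pi-\widehat V^\pi|\le\epsilon$ for every policy $\pi$. In particular, an optimal policy of the model is $2\epsilon$-optimal.*

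Here $\widetilde O$ hides factors polynomial in $k$ and $\log(SARH/\epsilon\delta)$. The exponent must grow with $M$: even unchanging tasks can require $(SA)^{\Omega(\sqrt M)}$ episodes for small $\epsilon$ (Kwon et al., 2023).

Theorem 1 rests on a structural result. Write $z_t=(o_t,a_t)$ and $x_t=(z_t,r_t)$, and let $z$ and $x$ denote the full sequences. For a set $I$ of steps, define

$$F_\theta(x_I)=\mathbb E_\theta\prod_{t\in I}q_{t,\tau_t}(r_t\mid z_t).$$

A *reward kernel* on an interval $J$ is a function

$$Q(x_J)=\prod_{t\in J}Q_t\big(r_t\mid z_t,(x_s)_{s\in J,\,s<t}\big),$$

where each $Q_t$ is a probability distribution over $r_t$.

**Theorem 2.** *Let $\theta,\theta'$ belong to the same class, of order $k$, and put*

$$\Delta(z)=\max_{|I|\le k}\ \max_{r_I}\ |F_\theta(x_I)-F_{\theta'}(x_I)|.$$

*There is a reward kernel $Q$ on $[1,H]$ such that, for every $x$,*

$$|F_\theta(x)-F_{\theta'}(x)|\le C\,Q(x)\,\Delta(z),\qquad C=(8RH)^{k+2}.$$

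The factor $Q(x)$ lets us sum this bound over exponentially many trajectories without loss. The proofs of Theorems 2 and 1 are in Appendices A.1 and A.2.

### 5.2 Impossibility of a guarantee for dynamics tasks

**Theorem 3.** *Fix an integer $c\ge3$. For infinitely many $H$, there is a family of environments with*

- *three dynamics tasks, two actions, and known deterministic rewards;*
- *memoryless redraws from the uniform prior, at the known rate $\rho=H^{-c}$;*
- *$S\le H^{(c+1)(\log_2H+3)}$ observations,*

*such that any learner that returns a $1/200$-optimal policy with probability at least $1/2$ in every member needs at least $2^{H/8}/24-1$ episodes.*

The proof is in Appendix A.3. The bound is $\exp\!\big(2^{\Omega(\sqrt{\log S})}\big)$, which exceeds every quasi-polynomial function of $S$, $A$ and $H$. The accuracy $1/200$ refers to rewards in $[0,1]$ per step, so it is of order $1/H$ relative to the largest return.

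An episode in this family contains a redraw with probability at most $H^{1-c}$. With the rate set to zero, the same three tasks are learnable from polynomially many episodes by Kwon et al. (2024).

### 5.3 Comparison of the two cases

For a fixed number of tasks, the results are as follows.

| Task process | Reward tasks | Dynamics tasks |
|---|---|---|
| No changes | Polynomial (Kwon et al., 2023) | Polynomial (Kwon et al., 2024) |
| Redraws, class (a) or (b) | **Polynomial** (Theorem 1) | **Not quasi-polynomial** for $M\ge3$ (Theorem 3) |

On the reward side, the number of changes does matter once successive tasks may be dependent.

**Proposition 1.** *Let $K\ge1$ and $A\ge2$. In class (c), with four reward tasks, one observation and $H=K+1$, finding a $1/4$-optimal policy with probability $1/2$ can require $A^K/4-1$ episodes.*

On the dynamics side, the difficulty is that reaching an observation filters the tasks. Removing this effect restores the guarantee.

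**Corollary 1.** *Let the tasks differ in both rewards and dynamics, with a task process as in (a), (b) or (c). Suppose that during training the learner may overwrite the current observation at each step without affecting the task. Then $(SARH)^{O(k)}\epsilon^{-2}\log(2/\delta)$ episodes suffice for the guarantee of Theorem 1.*

Branching rollouts from histories is not enough. Theorem 3 still holds if the learner can sample the exact continuation of any history, with each query counted as an episode (Lemma 4).

## 6. A model-based meta-RL method for reward tasks

Algorithm 1 learns the shared dynamics, visits all short tuples of observation–action pairs, and fits a task model to the rewards seen on those tuples. It never estimates when a change occurred. Its parameters are

$$\iota=\log\frac{6(SARH)^k}{\delta},\qquad \eta=\frac{\epsilon}{4HC\sqrt\iota},\qquad n=\left\lceil\frac{18H^{2k}(SA)^k+4\log(3/\delta)}{\eta^2}\right\rceil .$$

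**Algorithm 1.**

1. Learn dynamics $\hat p$ to accuracy $\eta$, as in Lemma 3.
2. For $j=1,\dots,n$, let $N_j(I,z_I)$ count the earlier episodes of this loop that contained $z_I$ at the steps $I$. Put
$$B_j(z)=\max_{1\le|I|\le k}\max\{1,N_j(I,z_I)\}^{-1/2}.$$
Run a reward-blind policy $\pi_j$ that maximizes the expectation of $B_j(z)$ under $\hat p$.
3. Let $\widehat F(x_I)$ be the frequency of $r_I$ among the episodes of line 2 that contained $z_I$. Choose any $\hat\theta$ in the class such that, for all visited tuples with $1\le|I|\le k$ and all $r_I$,
$$|F_{\hat\theta}(x_I)-\widehat F(x_I)|\le\sqrt{\iota/N_{n+1}(I,z_I)}.$$
4. Return the model $(\hat p,\hat\theta)$.

As in the work on unchanging tasks, the guarantee concerns samples. We make no claim about the running time of fitting or planning.

## 7. Conclusion

We analyzed when model-based meta-RL admits a performance guarantee under hidden task changes. For reward tasks, any number of independent redraws can be handled with the same order of correlations as for a fixed task. For dynamics tasks, even very rare redraws rule out sample-efficient learning in the worst case.

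Two questions remain open. Theorem 3 uses quasi-polynomially many observations in $H$, and we do not know whether polynomially many suffice. Also, when the law of the redraw times is both unknown and not memoryless, our only upper bound is the one for class (c).

## Appendix A

### A.1 Proof of Theorem 2

A nonnegative function of $x_J$ has *mass at most $m$* if it is pointwise at most $mQ$ for some reward kernel $Q$ on the interval $J$. We use three facts.

- Masses add under sums, because a mixture of reward kernels is a reward kernel. In particular, $F_\theta(x_J)$ has mass at most 1.
- Masses multiply under products over consecutive disjoint intervals.
- If each $c_t\ge0$ depends only on steps up to $t$ and $\sum_{r_t}c_t\le m_t$, then $\prod_t c_t$ has mass at most $\prod_t m_t$.

A *polynomial on $J$* is an expression $\varphi=\sum_{I\subseteq J}c_I(x_J)X_I$ in formal variables, where $X_I=\prod_{t\in I}X_t$. Put $\|\varphi\|=\sum_I|c_I|$, which is a function of $x_J$. The mass of $\varphi$ means the mass of $\|\varphi\|$.

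For fixed $x$, a task model evaluates a polynomial by substituting its own random variables $X_t=q_{t,\tau_t}(r_t\mid z_t)$. Write $\mathbb E,F$ for $\theta$ and $\mathbb E',F'$ for $\theta'$, so that $F(x_I)=\mathbb EX_I$. Then

$$\deg\varphi\le k\quad\Longrightarrow\quad|\mathbb E\varphi-\mathbb E'\varphi|\le\|\varphi\|\,\Delta(z).\tag{1}$$

Finally, let $\Gamma=2RH$ and $q_m(x_I)=\prod_{t\in I}q_{t,m}(r_t\mid z_t)$. For a redraw process, let $G(x_I)=\sum_m\mu_mq_m(x_I)$.

**Lemma 1.** *Fix $L$ tasks, an interval $J$, and $K\ge0$. Let $d=L(K+1)-1$. There is a polynomial on $J$, of degree at most $d$ and mass at most $\Gamma^d$, that equals $X_J$ on every task sequence with at most $K$ changes within $J$.*

*Proof.* We expand $X_J$ from left to right. Each branch of the expansion carries a set $U$, which initially contains all tasks. At step $t$, let $m_t$ be the first minimizer of $q_m(x_t)$ over $m\in U$, and let $\lambda_t$ be the minimum. Write

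$$X_t=\lambda_t+(X_t-\lambda_t).$$

On the branch that takes the second summand, delete $m_t$ from $U$, and refill $U$ if it becomes empty. This gives

$$X_J=\sum_{B\subseteq J}\ \prod_{t\in J\setminus B}\lambda_t\prod_{t\in B}(X_t-\lambda_t),$$

where $\lambda_t$ depends on the branch.

Suppose $|B|\ge L(K+1)$. The first $L(K+1)$ elements of $B$ form $K+1$ successive groups, and $m_t$ runs through all tasks in each group. With at most $K$ changes, the task is constant over one group. That group contains a step with $m_t=\tau_t$, whose factor vanishes. We may therefore keep only the terms with $|B|\le d$.

On a fixed branch, the set $U$ used at step $t$ depends only on earlier steps, so $\sum_{r_t}\lambda_t\le1$. The absolute coefficients of the term for $B$ sum to $\prod_{t\notin B}\lambda_t\prod_{t\in B}(1+\lambda_t)$, which has mass at most $(R+1)^{|B|}$. The total mass is at most $\sum_{j\le d}((R+1)H)^j\le\Gamma^d$. ∎

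The next lemma compresses the whole future or past of a memoryless process to degree $M-1$.

**Lemma 2.** *Fix a model in class (a) and a step $t$. There are polynomials $\psi_t$ on $[t,H]$ and $\chi_t$ on $[1,t]$, of degree at most $M-1$ and mass at most $\Lambda=2H\Gamma^{M-1}$, such that*

$$\mathbb E[\psi_t\mid\tau_t]=\mathbb E[X_{[t,H]}\mid\tau_t],\qquad \mathbb E[\chi_t\mid\tau_t]=\mathbb E[X_{[1,t]}\mid\tau_t].$$

*Proof.* Each $\tau_t$ has law $\mu$ and is independent of $\xi$. Let $w_u$ be the probability that the segment containing $t$ ends at $u$. After that segment, the process is independent of the past and has its unconditional law. Hence

$$\mathbb E[X_{[t,H]}\mid\tau_t=m]=\sum_{u=t}^Hw_u\,q_m(x_{[t,u]})\,F(x_{(u,H]}).\tag{2}$$

Lemma 1 with $K=0$ gives $q_m(x_{[t,u]})=\sum_Ic_{u,I}\,q_m(x_I)$ for all $m$. The sum runs over $I\subseteq[t,u]$ with $|I|\le M-1$, and $\sum_I|c_{u,I}|$ has mass at most $\Gamma^{M-1}$.

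We now express $q_m(x_I)$ through the changing process. Let $v=\max I$, and let $\sigma_I$ be the probability of no redraw in $(t,v]$. Let $\kappa_s$ be the probability that $s$ is the last redraw time in $(t,v]$. This event is independent of the tasks before $s$, so

$$\mathbb E[X_I\mid\tau_t=m]=\sigma_I\,q_m(x_I)+\sum_{s\in(t,v]}\kappa_s\,G(x_{I\cap[s,v]})\,\mathbb E[X_{I\cap[t,s)}\mid\tau_t=m].$$

Thus $\sigma_Iq_m(x_I)=\mathbb E[\omega_I\mid\tau_t=m]$, where

$$\omega_I=X_I-\sum_s\kappa_s\,G(x_{I\cap[s,v]})\,X_{I\cap[t,s)},\qquad\|\omega_I\|\le2.$$

For $I=\emptyset$, take $\sigma_I=\omega_I=1$. Define

$$\psi_t=\sum_{u:\,w_u>0}\ \sum_I\frac{w_u}{\sigma_I}\,c_{u,I}\,F(x_{(u,H]})\,\omega_I .$$

By (2), it has the required conditional expectation. If the segment ends at $u$, there is no redraw in $(t,u]$, so $w_u\le\sigma_I$ for $I\subseteq[t,u]$. The mass of $\psi_t$ is therefore at most $2H\Gamma^{M-1}$.

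For $\chi_t$, let $w_u$ be the probability that the segment containing $t$ starts at $u$. The summand in (2) becomes $w_uF(x_{[1,u)})q_m(x_{[u,t]})$. Apply Lemma 1 to $[u,t]$, still from left to right. Now take $v=\min I$, let $\sigma_I$ be the probability of no redraw in $(v,t]$, and let $\kappa_s$ be the probability that $s$ is the first redraw time there. The same computation applies with

$$\omega_I=X_I-\sum_s\kappa_s\,G(x_{I\cap[v,s)})\,X_{I\cap[s,t]}.\qquad ∎$$

**Proof of Theorem 2 for class (a).** Take $\psi'_t$ from Lemma 2 for $\theta'$, and $\chi_t$ from Lemma 2 for $\theta$. Put $\psi'_{H+1}=\chi_0=1$ and

$$\zeta_t=X_t\psi'_{t+1}-\psi'_t .$$

This polynomial on $[t,H]$ has degree at most $M$ and mass at most $(R+1)\Lambda$. Telescoping, as in the analysis of observable operators (Hsu et al., 2012), gives the formal identity

$$X_{[1,H]}=\psi'_1+\sum_{t=1}^HX_{[1,t-1]}\,\zeta_t .$$

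Define

$$\varphi=\psi'_1+\sum_{t=1}^H\chi_{t-1}\zeta_t .$$

We claim that this one polynomial computes the likelihood in both models.

Under $\theta$, the tasks form a Markov chain. Conditioning on $\tau_{t-1}$ gives $\mathbb E[\chi_{t-1}\zeta_t]=\mathbb E[X_{[1,t-1]}\zeta_t]$ for $t\ge2$, and the case $t=1$ is trivial. Hence $\mathbb E\varphi=F(x)$.

Under $\theta'$, Lemma 2 and the Markov property give $\mathbb E'[\zeta_t\mid\tau_{1:t}]=0$. Hence $\mathbb E'\varphi=\mathbb E'\psi'_1=F'(x)$.

The degree of $\varphi$ is at most $2M-1$. Its mass is at most $\Lambda+H(R+1)\Lambda^2\le\Gamma\Lambda^2\le\Gamma^{k+2}$. Inequality (1) completes this case.

**Class (b).** For nonempty $I$, let $\sigma(I)$ be the probability of no redraw in $(\min I,\max I]$. It is the same in both models. Put

$$D(I)=\sigma(I)\,|G(x_I)-G'(x_I)|.$$

We first show that $D(I)\le4^{|I|}\Delta(z)$ for $|I|\le k$. The set $\xi$ cuts $I$ into runs of consecutive elements, and $F(x_I)$ is the expected product of $G$ over these runs. A given $I'$ is a run with probability at most $\sigma(I')$, with equality for $I'=I$. For numbers in $[0,1]$, the difference of two products is at most the sum of the differences of their factors. Therefore

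$$D(I)\le\Delta(z)+\sum_{I'}D(I'),$$

where $I'$ ranges over the nonempty proper consecutive subsets of $I$. The claim is immediate for $|I|=1$. For $|I|=j\ge2$ it follows by induction, since

$$1+\sum_{i=1}^{j-1}(j-i+1)4^i\le1+\tfrac79\,4^j\le4^j .$$

Next, replace $G$ by $G'$ one segment at a time. This gives

$$|F(x)-F'(x)|\le\sum_J\Pr(J\text{ is a segment})\,|G(x_J)-G'(x_J)|\,Q_J(x).$$

Here $Q_J$ is the product of $G$ over the earlier segments and $G'$ over the later ones, averaged conditionally on $J$ being a segment.

Let $\varphi_J$ be the polynomial of Lemma 1 for the $2M$ tasks of both models, with $K=0$. For every nonempty $I\subseteq J$ we have $\Pr(J\text{ is a segment})\le\sigma(I)$. The term for $J$ is thus at most $4^k\Delta(z)\|\varphi_J\|Q_J$, and $\|\varphi_J\|Q_J$ has mass at most $\Gamma^k$. Summing over $J$ gives the constant $H^2(4\Gamma)^k\le C$.

**Class (c).** Apply Lemma 1 on $[1,H]$ to the $2M$ tasks of both models, and use (1). ∎

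### A.2 Proofs of Theorem 1 and Corollary 1

The first lemma is a standard form of reward-free exploration (Kaufmann et al., 2021).

**Lemma 3.** *For reward tasks, with probability at least $1-\delta/3$, $\widetilde O(H^4S^2A/\eta^2)$ episodes yield a kernel $\hat p$ with the following property. For every reward-blind policy, the laws of $z$ under $p$ and $\hat p$ are within $\eta$ in total variation.*

*Proof.* Fix a budget $n_0$, and let $\iota_0$ be a large constant times $\log(2n_0SAH/\delta)$. Before each episode, form the empirical kernel $\hat p$. For a pair $z_t$ visited $N$ times at step $t$, define the bonus $\min\{1,\sqrt{S\iota_0/N}\}$. By Hoeffding's inequality and a union bound over sets of next observations, with probability $1-\delta/6$ every bonus bounds the corresponding one-step total variation error throughout.

Run a policy that maximizes the expected total bonus under $\hat p$, and stop when this maximum is at most $\eta$. By coupling, the distance between the two trajectory laws is at most the expected total bonus under either kernel. The stated property therefore holds on stopping.

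Before stopping, the same coupling shows that the chosen policy has expected total bonus at least $\eta/(H+1)$ under $p$. The realized bonuses in $n_0$ episodes sum to at most $3HS\sqrt{An_0\iota_0}$. By Azuma's inequality, with probability $1-\delta/6$ their conditional expectations sum to at most this plus $H\sqrt{2n_0\log(6/\delta)}$. A budget of the stated size thus forces the procedure to stop. ∎

**Proof of Theorem 1.** We work on the event of Lemma 3.

*Coverage.* The functions $B_j$ take values in $[0,1]$ and are nonincreasing in $j$. For any reward-blind $\pi$, the choice of $\pi_j$ gives

$$\mathbb E_p^\pi B_{n+1}\le\frac1n\sum_{j=1}^n\mathbb E_p^{\pi_j}B_j+2\eta .$$

There are at most $H^k$ sets $I$. For each of them, the realized values of $\max\{1,N_j\}^{-1/2}$ sum to at most $3\sqrt{(SA)^kn}$ by Cauchy–Schwarz. By Azuma's inequality, with probability $1-\delta/3$, every reward-blind $\pi$ satisfies

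$$\mathbb E_p^\pi B_{n+1}\le3H^k\sqrt{\frac{(SA)^k}{n}}+\sqrt{\frac{2\log(3/\delta)}{n}}+2\eta\le3\eta.\tag{3}$$

*Estimation.* Exploration never uses rewards, and the dynamics do not depend on the task. Conditionally on all observations and actions, the reward sequences of the episodes are therefore independent, with laws given by $F_\theta$. Apply Hoeffding's inequality to the at most $(SARH)^k$ pairs $(I,x_I)$. With probability $1-\delta/3$, the true model $\theta$ is feasible in line 3. For the pair $\theta,\hat\theta$ we then have

$$\Delta(z)\le2\sqrt\iota\,B_{n+1}(z).$$

This also covers unvisited tuples, because $\iota\ge1$.

*Evaluation.* Fix any policy $\pi$. A trajectory has probability $W(x)F_\theta(x)$, where

$$W(x)=\prod_{t\le H}\pi(a_t\mid h_t)\prod_{t<H}p_t(o_{t+1}\mid z_t).$$

By Theorem 2,

$$\tfrac12\sum_xW(x)\,|F_\theta(x)-F_{\hat\theta}(x)|\le C\sqrt\iota\sum_xW(x)\,Q(x)\,B_{n+1}(z).$$

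The product $WQ$ is the law obtained by feeding $\pi$ rewards simulated from $Q$. This defines a randomized reward-blind policy, so the last sum is at most $3\eta$ by (3).

It remains to replace $p$ by $\hat p$. Once the task sequence and the random seeds generating the rewards are fixed, $\pi$ acts as a reward-blind policy. By Lemma 3, the replacement changes the trajectory law by at most $\eta$.

The total variation error is thus at most $4C\sqrt\iota\,\eta=\epsilon/H$, and returns lie in $[0,H]$. The sample bound follows from the value of $n$. Since $k\ge3$, it also covers the cost of Lemma 3. ∎

**Proof of Corollary 1.** Theorem 2 does not use the numerical values of rewards. Apply it to the outcome $(r_t,o_{t+1})$, which has $RS$ values, so that $C=(8RSH)^{k+2}$.

The learner can play each of the at most $(SAH)^k$ tuples at will. It estimates every $F(x_I)$ with $|I|\le k$ to within $\epsilon/(HC)$, and picks a model that fits the estimates to this accuracy. Then $\Delta\le2\epsilon/(HC)$ everywhere.

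For a policy in the unmodified environment, let $W$ be the product of its action probabilities and the indicator that each $z_t$ contains the preceding emitted observation, starting from $o_1$. Then $\sum_xW(x)Q(x)=1$, so the total variation error is at most $\epsilon/H$. ∎

### A.3 Proofs of Proposition 1 and Theorem 3

**Lemma 4.** *Consider environments indexed by $f\in\mathcal F$, a reference environment, and pairwise disjoint sets $E_f$ of histories of a fixed length. Suppose that environment $f$ and the reference have the same one-step conditional laws at every history that neither belongs to $E_f$ nor extends one that does.*

*Suppose also that, in each environment $f$, a learner using $N$ episodes returns with probability at least $1/2$ a policy that reaches $E_f$ with probability at least $\gamma$. Then $N+1\ge\gamma|\mathcal F|/2$. The same holds if episodes may be started from any history of positive probability.*

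*Proof.* Run the learner, and then run its output for one more episode. Until the first visit to $E_f$, this experiment has the same law in environment $f$ as in the reference. In the reference it therefore visits $E_f$ with probability at least $\gamma/2$, for every $f$. Each of the $N+1$ episodes visits at most one of these sets. ∎

**Proof of Proposition 1.** Draw independent fair bits $b_1,\dots,b_K$. For $t\le K$, the task is $(b_t,\,b_1\oplus\dots\oplus b_t)$, and $\tau_{K+1}=\tau_K$.

The environment is indexed by a sequence $f$ of $K$ actions. At step $t\le K$, action $f_t$ pays $b_t$, and any other action pays an independent fair bit. The last step pays 1 if the parity of the action's index equals $b_1\oplus\dots\oplus b_K$, and 0 otherwise.

Let $E_f$ be the event that the first $K$ actions equal $f$. Outside $E_f$ some $b_t$ stays hidden, so every reward is a fresh fair bit. Hence

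$$V^\pi\le\frac{K+1}2+\frac{\Pr^\pi(E_f)}2,$$

while the optimal return is $(K+2)/2$. Apply Lemma 4 with $\gamma=1/2$. ∎

For Theorem 3, we first build a lock in which a mistake is rarely repaired. We then arrange the tasks so that rare redraws exactly compensate for the rare repairs.

**The lock.** Let $n$ be large and $b=(c+1)n$. Let $\mathbb F$ be the field with $2^b$ elements, written as $b$-bit strings and split into equal halves $U_0,U_1$. Let $\mathcal F$ be the set of multilinear polynomials $f:\mathbb F^n\to\mathbb F$ with $f(0)=0$. Write $\partial_if(u)$ for the slope of $f$ at $u$ in coordinate $i$.

The lock stores a point $u\in\mathbb F^n$ and a value $y\in\mathbb F$, both initially zero. A *round* of type $(i,e)$ lasts $b+1$ steps.

- In the first $b$ steps, the agent's binary actions spell a slope $\alpha\in\mathbb F$. The lock stores the bits.
- In the last step, the action is ignored and $\beta$ is drawn uniformly from $U_e$. The lock sets $y\leftarrow y+\alpha(\beta-u_i)$, then sets $u_i\leftarrow\beta$ and erases the bits.

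The rounds follow the schedule $\Sigma_n$, where $\Sigma_0$ is empty and

$$\Sigma_i=\big((i,0),\ \Sigma_{i-1},\ (i,1),\ \Sigma_{i-1}\big).$$

There are $\ell=2^{n+1}-2$ rounds, and $|\mathcal F|=2^{b\ell/2}$.

These transitions do not depend on $f$. Call a lock state at a given step *good for $f$* if $y=f(u)$ and the stored bits form a prefix of $\partial_if(u)$, where $i$ is the coordinate of the current round. After the last round, only $y=f(u)$ is required. All other states are *bad*.

**Lemma 5.**

1. *From a good state, some action leads surely to a good state.*
2. *From a bad state, every action leads to a good state with probability at most $2^{1-b}$.*
3. *A complete run consists entirely of good states for at most one $f$.*

*Proof.* The last step of a round changes the error $y-f(u)$ to

$$y-f(u)+\big(\alpha-\partial_if(u)\big)(\beta-u_i).$$

Spelling the correct slope keeps it at zero, which proves part 1.

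A spelling step cannot make a bad state good. In the last step from a bad state, the displayed expression is a nonzero affine function of $\beta$, so it has at most one root. This proves part 2.

For part 3, suppose a run is good for both $f$ and $f'$, and put $P=f-f'$. Then $P$ has slope zero in every round. We show by induction on $i$ that $P$ is constant on the flat in which any execution of $\Sigma_i$ takes place, namely the flat that fixes coordinates $i+1,\dots,n$.

The case $i=0$ is trivial. For $i\ge1$, the two executions of $\Sigma_{i-1}$ show that $P$ is constant on each of two slices $u_i=\beta_0$ and $u_i=\beta_1$. These slices are distinct, since $\beta_0\in U_0$ and $\beta_1\in U_1$. The round $(i,1)$ joins them along a line of slope zero, so the two constants agree. As $P$ is affine in $u_i$, it is constant on the whole flat. Taking $i=n$ and using $P(0)=0$ gives $f=f'$. ∎

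**Proof of Theorem 3.** Set

$$T=\ell(b+1)+2,\qquad H=2T,\qquad \rho=H^{-c},\qquad g=\frac1{4T}.$$

We have $2^n\le H\le2^{n+2}(b+1)$. For large $n$, it follows that

$$2^{1-b}\le\rho\le\frac1{8T^2},\qquad|\mathcal F|\ge2^{H/8}.$$

*Reference environment.* A *live* observation consists of a sign $s\in\{+,-\}$ and a lock state. There are four further observations: start, off, win and lose. Thus $S\le2^{b(n+3)}$, which gives the stated bound on $S$. The reference is an MDP with the following kernel $\bar p$.

- At step 1, it moves to each of the two signed copies of the initial lock state with probability $1/6$. Otherwise it moves to off.
- At steps $2,\dots,T-1$, a live observation moves to off with probability $2g$. Otherwise it keeps its sign and makes one step of the lock. Off stays off.
- At step $T$, every observation moves to win or lose with equal probability.
- During the last $T$ steps, the observation stays fixed. Win pays 1 per step, and all other rewards are zero.

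*The three tasks.* Fix $f$. The tasks are named $0$, $+$ and $-$. For a live observation $o$ at a given step, put

$$w(o)=g\cdot\mathbf 1\{o\text{ is good}\},\qquad v(o)=(1-\rho)\,w(o)+\tfrac23\rho .$$

On good observations, $v$ equals a constant $\bar v\in[g,2g]$. On bad ones, $v=2\rho/3$.

At step 1, task $0$ moves to each signed initial state with probability $(1-g)/2$. Task $\pm$ moves to the initial state with its own sign with probability $g/2$. At steps $2,\dots,T-1$, for live $o$ and $o'$, set

$$p_\pm(o'\mid o,a)=\bar p(o'\mid o,a)\,\frac{w(o')}{v(o)},\qquad p_0(o'\mid o,a)=\bar p(o'\mid o,a)\,\frac{1-w(o')}{1-v(o)}.\tag{4}$$

In each case, the remaining probability goes to off. At step $T$, from a live observation, task $\pm$ moves to win if it equals the stored sign, and to lose otherwise. All other transitions, and all rewards, are those of the reference.

We check that the probabilities in (4) sum to at most one over live $o'$.

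- For task $0$, the sum is at most $(1-2g)/(1-v(o))\le1$.
- For tasks $\pm$ at a good observation, it is at most $g/\bar v\le1$.
- For tasks $\pm$ at a bad observation, Lemma 5(2) bounds it by $2^{1-b}g/(2\rho/3)\le1$.

*Before step $T$, the observations follow the reference.* We claim that, for $2\le t\le T$ and every history ending in a live $o_t$,

$$\Pr(\tau_{t-1}\ne0\mid h_t)=w(o_t),\qquad\Pr(\tau_t\ne0\mid h_t)=v(o_t).$$

The first equality implies the second, by the redraw rule. At step 1, each sign $s$ appears with probability $\frac13\cdot\frac{1-g}2+\frac13\cdot\frac g2=\frac16$. Given this sign, $\tau_1=s$ with probability $g$, and $\tau_1=0$ otherwise. This proves the claim for $t=2$.

If the claim holds at some $t<T$, then by (4) a live $o'$ appears next with probability

$$\bar p(o'\mid o_t,a_t)\,w(o')+\bar p(o'\mid o_t,a_t)\,\big(1-w(o')\big)=\bar p(o'\mid o_t,a_t).$$

The first summand is the contribution of $\tau_t\ne0$, so the claim holds at $t+1$. This computation also shows that all conditional laws before step $T$ equal those of the reference.

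*One bad observation erases the signal.* Along a live history with sign $s$, put

$$d_t=\Pr(\tau_t=s\mid h_t)-\Pr(\tau_t=-s\mid h_t).$$

The tasks $+$ and $-$ have the same kernel in (4), and a redraw treats them equally. Therefore

$$d_2=(1-\rho)g,\qquad d_{t+1}=(1-\rho)\,\frac{w(o_{t+1})}{v(o_t)}\,d_t .$$

Let $E_f$ be the event that $o_2,\dots,o_T$ are all live and good. A live history outside $E_f$ has $d_T=0$. On $E_f$,

$$d_T=d^*:=\bar v\Big(1-\frac{2\rho}{3\bar v}\Big)^{T-1}\ge g\Big(1-\frac1{2T}\Big)^{T}\ge\frac g2 .$$

The conditional probability of win is $(1+d_T)/2$ from a live history, and $1/2$ from off. Environment $f$ thus agrees with the reference outside $E_f$. By Lemma 5(3), the sets $E_f$ are disjoint.

*Conclusion.* Every policy satisfies

$$V^\pi=\frac T2+\frac{Td^*}2\,{\Pr}^\pi(E_f),\qquad\frac{Td^*}2\ge\frac1{16}.$$

By Lemma 5(1), some policy reaches $E_f$ with probability $\frac13(1-2g)^{T-2}\ge\frac16$. A policy with $\Pr^\pi(E_f)<1/12$ is therefore more than $1/192$ below the optimum. Lemma 4 with $\gamma=1/12$ gives

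$$N+1\ge|\mathcal F|/24\ge2^{H/8}/24.\qquad ∎$$
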